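\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rm}[Thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\title{The Grunsky Determinant of the SLE Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}
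\subjclass[2020]{Primary 60J67; Secondary 30C55, 30C62, 46L53}
\keywords{Grunsky matrix, Loewner energy, SLE loop measure, Fuglede--Kadison determinant, renormalised volume, Gaussian multiplicative chaos}

\begin{document}

\begin{abstract}
The tau-function $\det(1-ZZ^*)$ of a smooth Jordan contour, formed from its Grunsky matrix $Z$, encodes the Loewner energy. This energy is the formal action of the SLE loop measure, but it is infinite on SLE loops. For $0<\kappa<4$ we place the Grunsky matrix of the SLE$_\kappa$ loop of capacity one in a tracial non-commutative probability space, and we compute the Fuglede--Kadison determinant of $1-ZZ^*$ in closed form. This gives the Loewner energy of the loop per unit hyperbolic area. The proof has two parts. First we express the determinant as a renormalised hyperbolic volume, for M\"obius-stationary random contours which are Sobolev removable and satisfy a logarithmic moment bound on their distortion. Then we evaluate this volume for SLE by means of Gaussian multiplicative chaos.
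\end{abstract}

\maketitle

\section{Introduction}

Let $\D$ be the unit disc and $\D^*:=\hat\C\setminus\overline\D$ its exterior. Let $\Sigma_0$ be the class of univalent functions
\[
g(\zeta)=\zeta+\sum_{n\geqslant1}a_n\zeta^{-n},\qquad \zeta\in\D^*.
\]
Every Jordan contour in the plane can be written uniquely as $a+r\Gamma$, where $a\in\C$, $r>0$ is the logarithmic capacity, and $\Gamma=\partial g(\D^*)$ with $g\in\Sigma_0$. Its Grunsky matrix $Z$ is defined by
\[
\log\frac{g(\zeta)-g(\eta)}{\zeta-\eta}=-\sum_{m,n\geqslant1}\frac{Z_{mn}}{\sqrt{mn}}\,\zeta^{-m}\eta^{-n}.
\]
It is a symmetric contraction of $\ell_2(\mathbb N)$, with first row $Z_{1n}=\sqrt n\,a_n$.

For smooth contours, $-\log\det(1-ZZ^*)$ is the K\"ahler potential of Kirillov and Yuriev~\cite{KY}. Amaba and Friedrich~\cite{AF} discuss this determinant as one of two tau-functions of a contour. They propose a dictionary between conformal maps and free probability, estimate $Z$ along Loewner--Kufarev evolutions of analytic contours, and leave a random welding problem for future work. Their paper suggests asking what becomes of the tau-function when the contour is random and rough, so that $Z$ is itself an infinite random matrix.

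The determinant has two other descriptions. By the work of Takhtajan and Teo~\cite{TT}, Wang~\cite{Wa}, Bridgeman, Bromberg, Vargas Pallete and Wang~\cite{BBVW}, and Martino~\cite{Ma}, every Weil--Petersson contour satisfies
\begin{equation}\label{eq:classical}
-12\log\det(1-ZZ^*)=I^L(\Gamma)=\frac4\pi V_R(\Gamma).
\end{equation}
Here $I^L$ is the Loewner energy and $V_R$ is a renormalised volume in hyperbolic space $\HH^3$.

The SLE$_\kappa$ loop measure $\mathsf m_\kappa$ of Zhan~\cite{Zh} is formally the Gibbs measure of this energy, cf.~\cite{CW,BJ}, although its samples have infinite energy. What has been computed so far is the finite effect of an analytic or Weil--Petersson deformation of the welding~\cite{BJ,Fan,CHY}. Outside the Weil--Petersson class, Johansson and Viklund~\cite{JV} treat truncated determinants for contours with corners. Fan, Viklund and Wang~\cite{FVW} use regularised determinants in Schatten classes, and they ask for a study of their Grunsky operator for SLE weldings. We show that the energy of the SLE loop has a finite density, and we compute it.

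Since $\mathsf m_\kappa$ is invariant under translations and dilations, it factorises as
\begin{equation}\label{eq:shape}
\mathsf m_\kappa=\mathrm{const}\cdot r^{-3}\,\dd^2a\,\dd r\;\PP_\kappa(\dd g).
\end{equation}
The measure $\PP_\kappa$ on $\Sigma_0$ is finite (Proposition~\ref{prop:SLEtame}), and we normalise it to be a probability. Our main result is the following

\begin{Thm}\label{thm:main}
Let $0<\kappa<4$ and $x:=\kappa/4$. Under $\PP_\kappa$ we have, as quadratic forms on $\ell_2(\mathbb N)$,
\[
\E[ZZ^*]=\frac{x}{1+x}\cdot 1,\qquad \E\big[-\log(1-ZZ^*)\big]=D_\kappa\cdot 1,
\]
where
\begin{equation}\label{eq:main}
D_\kappa=\frac{x}{3(1+x)^2}+\frac{2x^2}{3(1-x^2)}\Big(\frac1{1-x}+\pi\cot\pi x\Big).
\end{equation}
\end{Thm}

Thus every mode contributes the same mean amount $D_\kappa$ to the divergent trace in \eqref{eq:classical}. For instance,
\[
D_2=\frac{14}{27},\qquad D_{8/3}=\frac{42}{25}-\frac{8\pi}{15\sqrt3}.
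\]
We shall see that $\mathrm e^{-D_\kappa}$ is the Fuglede--Kadison determinant of $1-ZZ^*$ for a trace which measures density with respect to hyperbolic area divided by $4\pi$. In this sense the loop carries Loewner energy $3D_\kappa/\pi$ per unit hyperbolic area. The first identity says that the loop of capacity one encloses the mean area $4\pi/(4+\kappa)$. We do not treat $\kappa=4$.

\begin{Rm}
Put $b:=\sqrt\kappa/2$ and $c:=1+6(b+1/b)^2$. Differentiation shows that \eqref{eq:main} is equivalent to
\[
D_\kappa=-4\,\frac{\dd}{\dd c}\log\frac{b\sin(\pi b^2)}{1-b^4}.
\]
Up to a constant factor, the function under the logarithm is the tension of the leading instanton in the random matrix model of Collier, Eberhardt, M\"uhlmann and Rodriguez~\cite{CEMR}. It governs the large genus growth of their quantum volumes of moduli space. This suggests that its logarithm is, up to normalisation, a free energy density for the SLE loop. That reading is heuristic and is not used below.
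\end{Rm}

The paper is organised as follows. Section~\ref{sec:trace} introduces stationary contours and their trace. In Section~\ref{sec:volume} we define their renormalised volume and state Theorem~\ref{thm:volume}, a counterpart of \eqref{eq:classical} for a class of stationary contours which need not be quasicircles. Section~\ref{sec:aux} contains the estimates needed for its proof, which is given in Section~\ref{sec:proofvol}. In Section~\ref{sec:SLE} we evaluate the volume for SLE and prove Theorem~\ref{thm:main}. Two technical proofs are postponed to Appendix~\ref{app}.

\section{Stationary Contours and Non-Commutative Probability}\label{sec:trace}

\subsection{Intensities}

Let $\G$ be the group of M\"obius maps preserving $\D$. For $g\in\Sigma_0$ and $m\in\G$ there is a unique M\"obius map $A$ with $g\cdot m:=A\circ g\circ m\in\Sigma_0$. We call this \emph{re-rooting} at the point $g(m(\infty))$, which $A$ sends to $\infty$.

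\begin{Def}
A \emph{stationary contour} is a random $g\in\Sigma_0$ with the following properties. It is defined on a standard probability space with a measure preserving action of $\G$, and it is equivariant. Almost surely, $\Omega^+:=g(\D^*)$ is bounded by a Jordan contour $\Gamma$ of zero area. We write $\Omega^-$ for the interior of $\Gamma$.

A random object on $\hat\C$ or $\HH^3$ is \emph{covariant} if the action of $m$ transports it by $A$. For objects on the $\zeta$-sphere we require transport by $m^{-1}$.
\end{Def}

Let $R$ be the conformal radius on $\Omega^\pm$, so that $R(f(z))=|f'(z)|\,\big|1-|z|^2\big|$ for a conformal map $f$ of $\D$ or $\D^*$ onto $\Omega^\pm$. The measure $\lambda:=\dd^2w/(\pi R^2)$ is hyperbolic area divided by $4\pi$.

If $\sigma$ is a covariant measure on $\Omega^+$, then $\E[g^*\sigma]$ is $\G$-invariant. Hence it equals $\langle\sigma\rangle\, g^*\lambda$ for a number $\langle\sigma\rangle\in[0,\infty]$, the \emph{intensity} of $\sigma$. The mass transport principle~\cite[Section~5]{BS} states that the two marginals of a covariant measure on $\Omega^+\times\Omega^+$ have the same intensity.

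We can therefore define the intensity of a covariant measure on $\Omega^-$, on $\HH^3$, or on a bundle over these spaces. Push it to $\Omega^+$ with a covariant Markov kernel; by mass transport the result does not depend on the kernel. Such kernels exist: normalise the restriction to $\Omega^+$ of $|z-w|^{-4}\dd^2w$ for $z\in\Omega^-$, or of the visual probability measure $\omega_p$ for $p\in\HH^3$. Covariant maps preserve intensities.

We also need roots in $\Omega^-$. Give the set of conformal maps $f$ of $\D^*$ onto $\Omega^-$ the Haar measure which $f\mapsto f(\infty)$ carries to $\lambda$. Normalising $f$ to lie in $\Sigma_0$ re-roots the contour, and all covariant objects, at $f(\infty)$. For a function $F\geqslant0$ of the re-rooted configuration put
\[
\E^-F:=\big\langle F(f)\,\mathrm{Haar}(\dd f)\big\rangle,\qquad \E^+:=\E .
\]
The resulting measure $\PP^-$ is $\G$-invariant, since $f\mapsto f\circ m$ is covariant and preserves Haar measure. Under $\PP^-$ we again write $g$ and $a_n$ for the normalised map and its coefficients. For a covariant function $F\geqslant0$ on $\hat\C\setminus\Gamma$ we have
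\begin{equation}\label{eq:palm}
\langle F\lambda\rangle=\E^+F(\infty)+\E^-F(\infty).
\end{equation}

\subsection{The trace}

Let $\A^\pm$ be the Bergman space of square integrable holomorphic one-forms on $\Omega^\pm$. The essentially bounded covariant operators on $\A^+\oplus\A^-\oplus\bar\A^+\oplus\bar\A^-$ form a von Neumann algebra. Each such operator has a smooth matrix valued kernel. In the manner of Connes~\cite{Co}, we let $\tr X$ be the intensity of $X(z,z)\,\dd^2z$, summed over the four diagonal blocks.

Both $\tr X^*X$ and $\tr XX^*$ equal the intensity of $|X(z,w)|^2\dd^2z\,\dd^2w$. So $\tr$ is a faithful normal trace. We write $\dim$ for the trace of the projection onto a covariant closed subspace. The diagonal of the Bergman kernel is $\lambda$, so $\dim\A^+=1$, and $\dim\A^-$ is the mass of $\PP^-$. Thus the covariant operators on $\A^+$ form a tracial non-commutative probability space.

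Pull such an operator $X$ back to $\D^*$. Its mean commutes with the irreducible representation of $\G$ on the Bergman space, so Schur's lemma gives
\begin{equation}\label{eq:schur}
\E X=(\tr X)\cdot1 .
\end{equation}

Let $\B$ be the Beurling transform. It is the M\"obius invariant unitary operator with kernel $-1/(\pi(z-w)^2)$, and it sends $\bar\partial u$ to $\partial u$. Taking $u$ with compact support off $\Gamma$ and passing to orthogonal complements, we see that $\B$ maps $\bar\A^+\oplus\bar\A^-$ onto $\A^+\oplus\A^-$.

We recall a formula of Bergman and Schiffer~\cite{BeS}. Let $\Omega$ be one of the two sides, $\Pi$ its Bergman projection and $\varphi:\Omega\to\D$ a conformal map. Then $\Pi\B$ has on $L^2(\Omega)$ the kernel
\begin{equation}\label{eq:schiffer}
l(z,w)=\frac1\pi\Big(\frac{\varphi'(z)\varphi'(w)}{(\varphi(z)-\varphi(w))^2}-\frac1{(z-w)^2}\Big),\qquad l(w,w)=\frac{S\varphi(w)}{6\pi},
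\end{equation}
where $S$ is the Schwarzian derivative. In particular the block $\bar\A^+\to\A^+$ of $\B$ has the matrix $Z$, up to sign, in the monomial basis of $\D^*$. If $T:\bar\A^+\to\A^-$ is the other block, then $T^*T=1-Z^*Z$. We define
\[
D(g):=-\tr\log T^*T=-\tr\log(1-ZZ^*)\in[0,\infty].
\]
Then $\mathrm e^{-D(g)}$ is the Fuglede--Kadison determinant~\cite{FK} of $1-ZZ^*$.

\begin{Prop}\label{prop:dim}
The operator $T$ is injective and has dense range. Consequently $\dim\A^-=1$, and $\PP^-$ is a probability measure.
\end{Prop}

\begin{proof}
Suppose $T\phi=0$, and fix $z_0\in\Omega^-$. Then $\bar\phi$ is orthogonal to $(w-z_0)^{-k}$ for all $k\geqslant2$. These functions span a dense subspace of $\A^+$, because polynomials are dense in the Bergman space of a Jordan domain~\cite[Chapter~I]{Ga}. Hence $\phi=0$. The same argument applies to $T^*$. The polar part of $T$ is therefore a covariant unitary.
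\end{proof}

Table~\ref{dict} lists the objects of this section and the next beside their classical counterparts.

\begin{table}[ht]
\caption{}\label{dict}
\begin{tabular}{|l|l|}
\hline
Smooth contour & Stationary contour\\ \hline
total mass of a measure & intensity $\langle\,\cdot\,\rangle$\\
operator trace & normalised trace $\tr$\\
Fredholm determinant of $1-ZZ^*$ & $\mathrm e^{-D(g)}$\\
Loewner energy $I^L$ & $12\,D(g)$\\
renormalised volume $V_R$ & $V(g)$\\ \hline
\end{tabular}
\end{table}

\section{The Renormalised Volume of a Stationary Contour}\label{sec:volume}

Let $R_0(w):=\big|1-|w|^2\big|$ be the conformal radius for the unit circle. For $g\in\Sigma_0$ the contour lies in $\{|w|\leqslant2\}$, and the area theorem gives
\begin{equation}\label{eq:R}
R(w)=|w|^2-1-3\re(a_1\bar w/w)+O\big((1+|w|)^{-1}\big),\qquad w\notin\Gamma .
\end{equation}
In this section the implied constants do not depend on the contour.

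For $p=(z,t)\in\HH^3=\C\times\mathbb R_+$ consider the covariant function
\[
c_p(w):=\frac{|w-z|^2+t^2}{t\,R(w)},\qquad c_p(\infty)=\frac1t .
\]
The visual measure is $\omega_p=c_p^{-2}\lambda$. We put
\[
U_\eps:=\{p: c_p(w)>\eps\text{ for all }w\notin\Gamma\},\qquad V_\eps(g):=\langle 1_{U_\eps}\vol\rangle .
\]
For small $\eps$ the set $U_\eps$ is the region between two Epstein surfaces~\cite{Ep}. Its complement has the following co-ordinates.

\begin{Prop}\label{prop:epstein}
Let $p(w,t)$ be the point which becomes $(0,t)$ on re-rooting at $w$. If $\eps$ is below an absolute constant, then $(w,t)\mapsto p(w,t)$ is a bijection from $(\hat\C\setminus\Gamma)\times[1/\eps,\infty)$ onto $\HH^3\setminus U_\eps$. The point $w$ is the unique minimum point of $c_{p(w,t)}$, it is non-degenerate, and
\[
\vol=\pi J\,\lambda(\dd w)\,\frac{\dd t}t,\qquad J:=(t+t^{-1})^2-9|a_1|^2t^{-2},
\]
where $a_1$ is computed with the root at $w$.
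\end{Prop}

\begin{proof}
By \eqref{eq:R}, as $\xi\to0$,
\[
\log c_p(1/\xi)=-\log t+\log\big(|1-z\xi|^2+t^2|\xi|^2\big)+|\xi|^2+3\re(a_1\xi^2)+O(|\xi|^3).
\]
So $\infty$ is a critical point exactly when $z=0$. The function $c_p$ tends to infinity at $\Gamma$, hence attains its minimum. Re-rooting there gives surjectivity. Conversely $R(w)\leqslant|w|^2+C$, so for $t^2>C$ the only minimum point of $c_{(0,t)}$ is $\infty$.

Linearising the critical point equation gives $\dd z=(t^2+1)\dd\bar\xi+3a_1\dd\xi$. The formula for the volume follows, since $\vol=t^{-3}\dd^2z\,\dd t$, and $\lambda=\dd^2\xi/\pi$ at $\xi=0$.
\end{proof}

We now compute the volume by integrating over geodesics, as in Santal\'o's formula and the identity of Bridgeman and Kahn~\cite{BK}. Define
\begin{equation}\label{eq:W}
W^\pm:=-\frac1\pi\,\E^\pm\lim_{\rho\to\infty}\int_{|w|<\rho}\log\frac{R(w)}{R_0(w)}\,\dd^2w\ \in(-\infty,\infty].
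\end{equation}
The term with $a_1$ in \eqref{eq:R} has angular mean zero. So the limit exists, and it is reached with error $O(1/\rho)$.

\begin{Prop}\label{prop:santalo}
For every stationary contour,
\[
V_\eps(g)-V_\eps(\mathrm{id})=\pi(W^++W^-)+O(\eps).
\]
\end{Prop}

\begin{proof}
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $w^*$ be the other end of the geodesic from $w$ through $p$, and put
\[
F(p):=\int\chi\big(\eps/c_p(w)\big)\,\chi\big(\eps/c_p(w^*)\big)\,\omega_p(\dd w).
\]
We compute $\langle F\vol\rangle$ in two ways, and compare each result with that for the circle.

First transport the mass to $w$. If $w=\infty$ and $p=(z,t)$, then $w^*=z$. By \eqref{eq:palm},
\[
\langle F\vol\rangle=\sum_\pm\E^\pm\int_\C\psi\big(\eps^2R(z)\big)\,\dd^2z,\qquad \psi(s):=\int_0^\infty\chi(t)\chi(s/t)\frac{\dd t}t .
\]
The function $\psi$ is smooth, equals $\mathrm{const}-\log s$ for $s\leqslant1$, and vanishes for $s\geqslant4$. Thus $\psi(\eps^2R)-\psi(\eps^2R_0)=-\log(R/R_0)$ for $|z|<1/(2\eps)$. For $1/(2\eps)\leqslant|z|\leqslant3/\eps$ the difference is $\eps^2\psi'(\eps^2R_0)(R-R_0)+O(\eps^4)$. Its angular mean is $O(\eps^3)$ by \eqref{eq:R}. Hence $\langle F\vol\rangle$ exceeds its value for the circle by $\pi(W^++W^-)+O(\eps)$.

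Secondly, $F=1$ on $U_\eps$, so Proposition~\ref{prop:epstein} gives
\[
\langle F\vol\rangle=V_\eps(g)+\pi\sum_\pm\E^\pm\int_{1/\eps}^\infty F(0,t)\,J\,\frac{\dd t}t .
\]
For $p=(0,t)$ and $w=tu$, the variable $u$ is uniform on the round sphere, $w^*=-t/\bar u$, and
\[
\frac\eps{c_p(w)}=\eps t\,\frac{R(tu)}{t^2(1+|u|^2)} .
\]
So $F(0,t)=0$ for $\eps t>5$. For $1\leqslant\eps t\leqslant5$ we apply Taylor's formula. Up to $O(t^{-4})$, the difference between $F(0,t)$ and its value for the circle is $t^{-2}$ times the spherical mean of $(R-R_0)(tu)$ against a bounded radial function. By \eqref{eq:R} this difference is $O(t^{-3})$. Now $J=(t+t^{-1})^2+O(t^{-2})$, and $\PP^-$ has mass one. So the last term differs from its value for the circle by $O(\eps)$.
\end{proof}

We call $V(g):=\pi(W^++W^-)$ the \emph{renormalised volume} of $g$.

\begin{Def}\label{def:tame}
A stationary contour is \emph{tame} if the following hold.
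\begin{itemize}
\item[(i)] Almost surely $\Gamma$ is Sobolev removable: every continuous function on $\hat\C$ with finite Dirichlet integral off $\Gamma$ lies in $W^{1,2}(\hat\C)$.
\item[(ii)] The map $g$ has a covariant extension to a homeomorphism $G$ of $\hat\C$ which is locally quasiconformal on $\D$. If $\mu$ is its Beltrami coefficient, then its \emph{distortion} $K:=(1-|\mu|^2)^{-1}$ satisfies
\[
\E\big[(\log K^*)^2\big]<\infty,\qquad K^*:=\operatorname*{ess\,sup}_{|z|<1/2}K(z).
\]
\end{itemize}
We then also call $G$ a tame map.
\end{Def}

\begin{Thm}\label{thm:volume}
Every tame stationary contour satisfies $D(g)<\infty$ and
\[
V(g)=3\pi\,D(g).
\]
\end{Thm}

The constant agrees with \eqref{eq:classical}. It also matches the factor $1/(6\pi)$ which relates the $L^2$-torsion of a hyperbolic three-manifold to its volume~\cite{LS}.

\section{Auxiliary Estimates Along Quasiconformal Deformations}\label{sec:aux}

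\subsection{First variations}

Let $\nu$ be a covariant Beltrami coefficient supported in $\Omega^-$, with $|\nu|$ bounded by a deterministic constant less than $1$. Let $\Psi_s(w)=w+O(1/w)$ be the quasiconformal map with coefficient $s\nu$, for $0\leqslant s\leqslant1$. Then $g_s:=\Psi_s\circ g$ is a stationary contour. The next proof adapts to this setting the variational formulae for the determinant~\cite{TT} and for the volume~\cite{KS,BBVW}.

\begin{Prop}\label{prop:variation}
If $D(g)$ and $V(g)$ are finite, then so are $D(g_1)$ and $V(g_1)$, and
\[
V(g_1)-3\pi D(g_1)=V(g)-3\pi D(g).
\]
\end{Prop}

\begin{proof}
We use freely the differentiable dependence of quasiconformal maps on parameters~\cite{AB}. The map $\Psi_{s+\sigma}\circ\Psi_s^{-1}$ has coefficient $\sigma\nu_s+O(\sigma^2)$, where $\nu_s$ is covariant and uniformly bounded. The velocity $v_s:=\dot\Psi_s\circ\Psi_s^{-1}$ satisfies $\bar\partial v_s=\nu_s$. Constants below depend only on the bound for $\nu$.

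\medskip\noindent\emph{Step 1: a correlation.}
Consider $g_s$ under $\PP^-$, and let $\tilde\nu$ be the pull-back of $\nu_s$ to $\D^*$ by the normalised map $g$. The means of $\tilde\nu(\zeta)$, of $\overline{Sg(\eta)}\tilde\nu(\zeta)$ and of $Sg(\eta)\tilde\nu(\zeta)$ are $\G$-invariant tensors. Expand them in $\eta$ about $\zeta$, and use the rotations about $\zeta$. The first two vanish, and the third is determined by its value at $\eta=\zeta$. So there is a bounded constant $q_s$ with
\[
\E^-\big[Sg(\eta)\,\tilde\nu(\zeta)\big]=-6q_s\frac{(|\zeta|^2-1)^2}{(1-\eta\bar\zeta)^4}.
\]
Since $Sg(\eta)=-6a_1\eta^{-4}+\cdots$, we obtain
\begin{equation}\label{eq:corr}
\E^-\tilde\nu=0,\qquad \E^-[\bar a_1\tilde\nu]=0,\qquad \E^-[a_1\tilde\nu(\zeta)]=q_s(|\zeta|^2-1)^2\bar\zeta^{-4}.
\end{equation}
The pull-back of $S\varphi$ is $-Sg$. So setting $\eta=\zeta$ and using \eqref{eq:schiffer} gives
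\begin{equation}\label{eq:corr2}
\big\langle\nu_s(w)\,l(w,w)\,\dd^2w\big\rangle=q_s .
\end{equation}

\medskip\noindent\emph{Step 2: the determinant.}
Identify the spaces $\bar\A^+$ of $g$ and $g_1$ by the conformal map $\Psi_1|_{\Omega^+}$. Given $\phi\in\bar\A^+$, solve $\bar\partial u_1=(\Psi_1)_*\phi$, and put $u:=u_1\circ\Psi_1$. Then $\bar\partial u=\phi+\nu\,\partial u$. Hence $\partial u=(1-\B\nu)^{-1}T\phi$ on $\Omega^-$, where $\B$ is now compressed to $\Omega^-$. Changing variables in $\|T_1\phi\|^2$, we find
\begin{equation}\label{eq:Y}
T_1^*T_1=T^*Y_\nu T,\qquad (Y_\nu\psi,\psi):=\int_{\Omega^-}(1-|\nu|^2)\,\big|(1-\B\nu)^{-1}\psi\big|^2\quad(\psi\in\A^-).
\end{equation}
The covariant operator $Y_\nu$ is bounded and has a bounded inverse. The Fuglede--Kadison determinant is multiplicative~\cite{FK}, so $D(g_1)=D(g)-\tr\log Y_\nu$, which is finite. Moreover
\[
\tr\log Y_\nu=2\re\tr(\Pi\B\nu\Pi)+O(\|\nu\|_\infty^2).
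\]

If $k$ is the Bergman kernel of $\Omega^-$, the last trace is the intensity of $l(z,w)\nu(w)k(w,z)\,\dd^2z\,\dd^2w$. It converges absolutely, because $\int|l(z,w)k(w,z)|\,\dd^2w\leqslant k(z,z)$. Integrating out $z$ leaves $\langle\nu(w)\,l(w,w)\,\dd^2w\rangle$. We apply this with $g_s$ in place of $g$. By \eqref{eq:corr2},
\begin{equation}\label{eq:dD}
\frac{\dd}{\dd s}D(g_s)=-2\re q_s .
\end{equation}

\medskip\noindent\emph{Step 3: a flux formula.}
Let $v$ be a continuous vector field on $\hat\C$ and let $p\in\HH^3$. Project $v$ orthogonally onto the M\"obius fields, in $L^2$ of the visual metric at $p$. Let $\hat v(p)$ be the value at $p$ of the corresponding Killing field. This visual extension is M\"obius equivariant and divergence free, and it extends M\"obius fields by their Killing fields. The fields $\hat v_s$ integrate to volume preserving diffeomorphisms $\hat\Psi_s$ of $\HH^3$; see Reimann~\cite{Re} and \cite[Appendix~B]{Mc}. These diffeomorphisms are covariant.

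Let $t_s:=1/\min c_p$ for the contour $g_s$, as a function of $p$. Where it is large, it is the co-ordinate $t$ of Proposition~\ref{prop:epstein}. Let $\theta$ be the derivative of $\log t_s$ along the trajectories of $\hat\Psi_s$. We shall see that $\theta=O(\log t)$. With $\chi$ as before, put $F_s:=\chi(\eps t_s)$. Since $\hat\Psi_s$ preserves volume and intensities,
\begin{equation}\label{eq:flux}
\langle F_1\vol\rangle-\langle F_0\vol\rangle=\pi\int_0^1\sum_\pm\E^\pm\int\eps\chi'(\eps t)\,\theta\,J\,\dd t\,\dd s .
\end{equation}
By Proposition~\ref{prop:epstein} the left side is $V_\eps(g_1)-V_\eps(g)+O(\eps^2)$.

To compute $\theta$ at $p(w,t)$, re-root at $w$. Normalise the contours at times $s+\sigma$ by M\"obius maps, so that their Riemann maps on the side of the root remain in $\Sigma_0$. Let $v$ be the velocity field in this normalisation. Then $c_p(\infty)$ is the inverse height of $p$ for all $\sigma$. As $\infty$ is a non-degenerate minimum point, $t\theta$ is the vertical component of $\hat v(0,t)$. In other words, $\theta$ is the real part of the coefficient of $w\partial_w$ in the projection of $v$:
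\begin{equation}\label{eq:theta}
\theta=\re\int_\C v(w)\,\bar w\,\rho_t(|w|^2)\,\dd^2w,\qquad \rho_t(r):=\frac{6t^4}{\pi(t^2+r)^4}.
\end{equation}
A bounded field which is holomorphic for $|w|>10$ contributes $O(t^{-4})$ to \eqref{eq:theta}, because its angular integrals vanish there. For a root in $\Omega^+$ the whole field $v$ is of this kind.

\medskip\noindent\emph{Step 4: roots in $\Omega^-$.}
Let $\beta$ be the solution of $\bar\partial\beta=\tilde\nu$ on $\D^*$ which is tangent to the circle and vanishes, as a vector field, at $1$ and $\infty$. It is real-linear in $\tilde\nu$, and $\beta=O(|\zeta|\log2|\zeta|)$. Factoring the deformation through a quasiconformal self-map of $\D^*$ gives
\[
v\circ g=\dot g+g'\beta,
\]
where $\dot g$ is holomorphic and $O(1/\zeta)$.

The field $v$ is uniformly bounded on $\{|w|\leqslant10\}$. Indeed, it differs by an affine field from the solution of $\bar\partial v=\nu_s$ which vanishes at $0,1,\infty$. The affine part is fixed by the vanishing of two Laurent coefficients of $\dot g$, which can be computed on $|\zeta|=2$. It follows that $\dot g$ is uniformly bounded for $|\zeta|\geqslant2$. Therefore
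\[
\theta=\re\int_{|\zeta|>2}\beta\,g'\,\bar g\,\rho_t(|g|^2)\,|g'|^2\,\dd^2\zeta+O(t^{-4}),
\]
and in particular $\theta=O(\log t)$. With $r=|\zeta|^2$, the factor multiplying $\beta$ is
\[
\bar\zeta\rho_t+a_1\bar\zeta\zeta^{-2}(r\rho_t'-2\rho_t)+\bar a_1\bar\zeta^{-1}r\rho_t'+O(r^{-1}\rho_t).
\]
The error term contributes $O(t^{-3}\log t)$.

By \eqref{eq:corr} we have $\E^-\beta=0$. Modulo Laurent series in $\zeta$ with powers at most $1$, we also have
\[
\E^-[\bar a_1\beta]=0,\qquad \E^-[a_1\beta]=-q_s\,\zeta^2/\bar\zeta+O(1/|\zeta|).
\]
After angular integration, these Laurent series and the remainder contribute $O(t^{-4}\log t)$. Hence
\[
\E^-\theta=-\pi\re q_s\int_0^\infty(r\rho_t'-2\rho_t)\,\dd r+O(t^{-3}\log t)=\frac{6\re q_s}{t^2}+O(t^{-3}\log t).
\]
Insert this into \eqref{eq:flux} and let $\eps\to0$. We get $V(g_1)-V(g)=-6\pi\int_0^1\re q_s\,\dd s$. Comparison with \eqref{eq:dD} finishes the proof.
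\end{proof}

\subsection{Unbounded distortion}

In this subsection we fix the distortion $K$ of a tame map. We consider tame maps on the same probability space whose distortion is at most $K$. Let $\mathcal V$ be the covariant space of Lipschitz functions $v$ on $\hat\C$ with $\int_\D K|\nabla v|^2<\infty$. The moment condition on $K$ is too weak for the usual compactness theorems for degenerate Beltrami equations. A dimension count replaces them.

\begin{Prop}\label{prop:dense}
For each such map $G$, almost surely the functions $v\circ G^{-1}$, $v\in\mathcal V$, are dense in $W^{1,2}(\hat\C)$ for the Dirichlet seminorm.
\end{Prop}

\begin{proof}
These functions are continuous and have finite Dirichlet integral off $\Gamma$. By removability they lie in $W^{1,2}(\hat\C)$.

For $u\in W^{1,2}(\hat\C)$ let $Hu$ be the projection of $\dd u$ onto $\A^+\oplus\A^-\oplus\bar\A^+\oplus\bar\A^-$. It lies in the graph of $\B$ over $\bar\A^+\oplus\bar\A^-$, which has dimension $2$ by Proposition~\ref{prop:dim}. Let $\mathcal L$ be the closure of $\{H(v\circ G^{-1}):v\in\mathcal V\}$. This is a covariant subspace of the graph.

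We claim that the restrictions of $\mathcal V$ to $S^1$ are dense in $H^{1/2}(S^1)$. Cover a radius of $\D$ by equally spaced hyperbolic translates of $\{|z|<1/2\}$. By stationarity and the Borel--Cantelli lemma, the supremum of $K$ on the $j$-th disc is $\mathrm e^{o(j)}$. The Euclidean diameters of the discs decay exponentially. So almost surely $\int_0^1K(r\mathrm e^{\mathrm i\vartheta})\,\dd r<\infty$ for almost every $\vartheta$.

Let $a(\vartheta)$ be bounded, of mean zero, and supported where this integral is below some constant. Multiply $\int_0^\vartheta a$ by a radial cut-off equal to $1$ near $S^1$. The result lies in $\mathcal V$. Such functions $a$ are dense among the mean zero functions in $L^2(S^1)$, which proves the claim.

Thus $\mathcal L$ projects onto a dense subspace of $\A^+\oplus\bar\A^+$, and so $\dim\mathcal L\geqslant2$. Hence $\mathcal L$ is almost surely the whole graph. Finally, $\dd u-Hu$ lies in the closure of $\dd C_c^\infty(\hat\C\setminus\Gamma)$. Since $G$ is locally quasiconformal off $S^1$, it can be approximated with $v\in C_c^\infty(\hat\C\setminus S^1)$.
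\end{proof}

\begin{Prop}\label{prop:conv}
Let $G_j$ and $G$ be tame maps with distortion at most $K$, whose Beltrami coefficients satisfy $\mu_j\to\mu$ almost everywhere. Then almost surely $g_j\to g$ locally uniformly, and the areas satisfy $|\Omega_j^-|\to|\Omega^-|$. Moreover $\tr|Z_j-Z|^2\to0$.
\end{Prop}

\begin{proof}
For $v\in\mathcal V$ put $u:=v\circ G^{-1}$ and $u_j:=v\circ G_j^{-1}$. If $v$ vanishes near $\infty$, then $\int_\C\bar\partial u=\int_\C\bar\partial u_j=0$. This gives
\[
\int_{\Omega_j^-}\bar\partial u_j=\int_{\Omega^-}\bar\partial u-\int_{\D^*}(g_j'-g')\,\bar\partial v .
\]
Both sides vanish if $v$ has compact support in $\D^*$, so the identity holds on all of $\mathcal V$. The squared modulus of the left side is at most $|\Omega_j^-|$ times
\[
\int_{\Omega_j^-}|\bar\partial u_j|^2=\int_\D\frac{|\bar\partial v-\mu_j\partial v|^2}{1-|\mu_j|^2}.
\]
By dominated convergence this integral tends to $\int_{\Omega^-}|\bar\partial u|^2$.

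Take a subsequence along which $g_j\to\tilde g\in\Sigma_0$ and $|\Omega^-_j|\to\alpha$, and put $f:=\tilde g\circ g^{-1}$. By the area theorem, $g_j'-g'\to\tilde g'-g'$ weakly in $L^2(\D^*)$. Hence
\[
\Big|\int_{\Omega^-}\bar\partial u-\int_{\Omega^+}(f'-1)\,\bar\partial u\Big|^2\leqslant\alpha\int_{\Omega^-}|\bar\partial u|^2 .
\]
By Proposition~\ref{prop:dense} this holds with any element of $L^2(\C)$ in place of $\bar\partial u$. Functions supported in $\Omega^+$ give $f'=1$, so that $\tilde g=g$. The indicator of $\Omega^-$ gives $\alpha\geqslant|\Omega^-|$. The reverse inequality follows from Fatou's lemma and $|\Omega^-|=\pi(1-\sum n|a_n|^2)$.

Thus the first row of $Z_j$ converges in $\ell_2$ to that of $Z$. The last assertion follows from \eqref{eq:schur} and dominated convergence.
\end{proof}

Next we control the spectrum of $T^*T$ near zero. The decomposition of a Toeplitz operator used here goes back to Luecking~\cite{Lue}.

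\begin{Prop}\label{prop:UI}
There is an absolute constant $C$ such that, for every tame map with distortion at most $K$ and every $N\geqslant2$,
\[
\tr\log_+\big((N\,T^*T)^{-1}\big)\leqslant C\,\E\big[(\log K^*)^2;\,K^*>N\big].
\]
\end{Prop}

\begin{proof}
By Proposition~\ref{prop:conv} and Fatou's lemma we may truncate the coefficient $\mu$. So assume that its distortion $K'$ is bounded. We apply \eqref{eq:Y} with the circle as the initial contour. It shows that $T^*T$ is unitarily equivalent to $Y_\mu$ on the Bergman space $\A$ of $\D$.

For the disc, $\Pi\B=0$ by \eqref{eq:schiffer}. Thus $\Pi(1-\B\mu)^{-1}\psi=\psi$ for $\psi\in\A$. The Cauchy--Schwarz inequality gives
\[
|(\psi,\psi')|^2\leqslant(Y_\mu\psi,\psi)\int_\D K'|\psi'|^2,\qquad \psi,\psi'\in\A .
\]
Taking $\psi=Y_\mu^{-1}\psi'$, we find $Y_\mu^{-1}\leqslant\Pi K'\Pi$.

Cover $\D$ by hyperbolic translates $B_i$ of $\{|z|<1/2\}$ which form finitely many orbits of a cocompact Fuchsian group. Move this cover to an independent, uniformly random position, so that it becomes covariant. Let $k_i$ be the essential supremum of $K'$ on $B_i$ if this exceeds $N$, and $0$ otherwise. The operator $\Pi1_{B_i}\Pi$ has the eigenvalues $4^{-n}$, $n\geqslant1$. Define the bounded covariant operator
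\[
X:\bigoplus_i\A\to\A,\qquad (\psi_i)\mapsto\sum_i(k_i\Pi1_{B_i}\Pi)^{1/2}\psi_i .
\]
Then $Y_\mu^{-1}\leqslant N(1+XX^*)$.

By mass transport the trace extends to $\bigoplus_i\A$, as the intensity of the ordinary traces of the diagonal blocks. The quantity to be estimated is therefore at most
\[
\tr\log(1+XX^*)=\tr\log(1+X^*X).
\]
By Jensen's inequality, the $i$-th block on the right has trace at most $\sum_n\log(1+4^{-n}k_i)$. This sum vanishes if $k_i=0$, and is $O((\log k_i)^2)$ otherwise.
\end{proof}

\begin{Cor}\label{cor:limits}
In the situation of Proposition~\ref{prop:conv},
\[
D(g_j)\to D(g)<\infty\qquad\text{and}\qquad V(g)\leqslant\liminf_j V(g_j).
\]
\end{Cor}

\begin{proof}
The spectral measures of $T_j^*T_j$ converge weakly by Proposition~\ref{prop:conv}. The logarithm is uniformly integrable for them by Proposition~\ref{prop:UI}. This proves the first assertion.

The error in Proposition~\ref{prop:santalo} is uniform, so it suffices to prove the second assertion for $V_\eps$. Transporting mass to $\Omega^+$ by the visual measure, we have
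\[
V_\eps(g)=\E\int_{U_\eps}\frac{t^2}{\omega_p(\Omega^+)}\,\vol(\dd p).
\]
The sets $\Omega_j^-$ eventually lie in any neighbourhood of $\overline{\Omega^-}$, and their areas converge. So their indicators converge in $L^1$, and $\omega_p(\Omega_j^+)\to\omega_p(\Omega^+)$. By Fatou's lemma it remains to show the following: if the function $c_p$ of $g_j$ is at most $\eps$ at points $w_j\to w$, then $p\notin U_\eps$.

By Koebe's theorem a fixed disc about $w$ misses $\Gamma_j$ for large $j$. By the $L^1$ convergence, $w\notin\Gamma$, and $w$ lies on the same side of $\Gamma_j$ as of $\Gamma$. On $\Omega^+$ the functions $c_p$ converge locally uniformly. If $w\in\Omega^-$, then limits of the Riemann maps onto $(\Omega_j^-,w_j)$ take values in $\Omega^-$, so $\limsup R_j(w_j)\leqslant R(w)$ by Schwarz's lemma. In both cases $c_p(w)\leqslant\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:volume}}\label{sec:proofvol}

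We have shown only that the volume is semicontinuous. So we use two approximations: one from the circle to the contour, and one from the contour to the circle.

Let $G_n$ be the normalised quasiconformal map with coefficient $\mu1_{\{K\leqslant n\}}$. It is a deformation of the circle, for which $D=V=0$. Thus $V(g_n)=3\pi D(g_n)$ by Proposition~\ref{prop:variation}. Corollary~\ref{cor:limits} gives
\[
V(g)\leqslant3\pi D(g)<\infty .
\]

Now let $\Psi^n$ be the normalised quasiconformal map whose coefficient is that of $G^{-1}$ on $G(\D\cap\{K\leqslant n\})$, and zero elsewhere. Then $G^n:=\Psi^n\circ G$ has coefficient $\mu1_{\{K>n\}}$. It is tame, because quasiconformal maps preserve Sobolev removability. By Proposition~\ref{prop:variation},
\[
V(g)-3\pi D(g)=V(g^n)-3\pi D(g^n).
\]
The coefficients of $G^n$ tend to zero. Corollary~\ref{cor:limits}, with the identity map as the limit, gives $D(g^n)\to0$ and $\liminf V(g^n)\geqslant0$. Hence $V(g)\geqslant3\pi D(g)$. \qed

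\section{Proof of Theorem~\ref{thm:main}}\label{sec:SLE}

Fix $0<\kappa<4$, and put $b:=\sqrt\kappa/2$, $x=b^2$ and $Q:=b+1/b$.

\subsection{Results from the literature}

Let $\mathbf P$ be the law of the centred Gaussian field $\phi$ with covariance $-2\log|u-u'|$, on $S^1$ or on $[0,1]$. Let $M$ be the multiplicative chaos of $b\phi$, normalised to have Lebesgue measure as its mean. We write $M(w):=\int w\,\dd M$ and $|M|:=M(1)$. The mass of an arc $I$ has finite moments of all orders $q<1/x$, including negative ones. For $1<q<1/x$ we have $\mathbf EM(I)^q\leqslant C|I|^{1+(q-1)(1-xq)}$; see~\cite{RV}. We need three further results.

\begin{Thm}[Ang, Holden and Sun \cite{AHS1,AHS2}]\label{thm:weld}
Sample $g$ from $\PP_\kappa$ and a conformal map $f:\D\to\Omega^-$ from Haar measure. Let $\mathsf h$ be an independent free field with covariance $-\log|z-w|$. Let $\phi_+$ and $\phi_-$ be the boundary values of $\mathsf h\circ g+Q\log|g'|$ and $\mathsf h\circ f+Q\log|f'|$, shifted to have mean zero on $S^1$. Let $M_\pm$ be their chaos measures. Then $(\phi_+,\phi_-)$ has the law
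\[
\mathrm{const}\cdot|M_+|^{-Q/b}\,|M_-|^{Q/b}\;\mathbf P\otimes\mathbf P,
\]
and $f^{-1}\circ g$ carries $M_+/|M_+|$ to $M_-/|M_-|$.
\end{Thm}

We indicate how this form follows from the cited ones; cf.\ also~\cite{BJ}. By~\cite{AHS1}, a quantum sphere with an independent SLE loop is a multiple of $\int\ell\,\mathrm{Weld}(\mathrm{QD}(\ell),\mathrm{QD}(\ell))\,\dd\ell$, where $\mathrm{QD}(\ell)$ is the quantum disc of boundary length $\ell$. By~\cite{AHS2}, embedding the sphere and the discs by Haar measure gives the Liouville fields. So the two boundary fields are $\phi_\pm+c_\pm$, with law
\[
\delta(\log\ell_+-\log\ell_-)\,\big(\mathbf P\otimes\mathrm e^{-Qc}\dd c\big)^{\otimes2},\qquad \ell_\pm=\mathrm e^{bc_\pm}|M_\pm| .
\]
By Girsanov's theorem, the Liouville field of the sphere restricts to a contour of capacity one as $\mathsf h+c_+$. Here $\mathsf h$ has mean zero for the equilibrium measure, and $c_+$ has law $\mathrm e^{-2Qc}\dd c$. Integrating out $c_-$ and cancelling the law of $c_+$ gives the statement.

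The loop $a+r\Gamma$ surrounds $0$ exactly when $w:=-a/r$ lies in $\Omega^-$. In that case its electrical thickness is $-\log R(w)$. Also $r^{-3}\dd^2a\,\dd r=\dd^2w\,\dd r/r$. So \cite[Theorem~1.3]{ACSW} reads as follows.

\begin{Thm}[Ang, Cai, Sun and Wu]\label{thm:thick}
For $s<1-\kappa/8$ and $\varsigma:=\sqrt{(1-x)^2+2sx}$,
\[
\frac{\E\int_{\Omega^-}R(w)^{-s}\,\dd^2w}{\E|\Omega^-|}=\frac{\sin\pi(1-x)}{\pi(1-x)}\cdot\frac{\pi\varsigma}{\sin\pi\varsigma}.
\]
\end{Thm}

The last result is \cite[Theorem~1.1]{RZ} for the exponent $-2$, simplified by the shift equation of the double Gamma function.

\begin{Thm}[Remy and Zhu]\label{thm:RZ}
Let $s_0,s_1>-1-x$. On $[0,1]$, the variable $M(u^{s_0}(1-u)^{s_1})$ has all negative moments and some positive moment. Its moment of order $-2$ is
\[
C(x)\,\frac{\Gamma(2+s_0+s_1+4x)\,\Gamma(2+s_0+s_1+5x)}{\prod_{i=0,1}\Gamma(1+s_i+x)\,\Gamma(1+s_i+2x)} .
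\]
\end{Thm}

\subsection{The SLE loop is tame}

The following estimate will be proved in Section~\ref{app:DE}.

\begin{Lem}\label{lem:DE}
Let $\varphi$ be an orientation preserving circle homeomorphism which maps every arc of length $1/100$ to an arc of length at least $\delta$. Then its Douady--Earle extension~\cite{DE} has distortion at most $C\delta^{-C}$ on $\{|z|<1/2\}$, where $C$ is an absolute constant.
\end{Lem}

\begin{Prop}\label{prop:SLEtame}
The measure $\PP_\kappa$ is finite. Once normalised, it defines a tame stationary contour, and $g$ has the same law under $\PP^+$ and $\PP^-$. The field $\phi_+$, as a function of $(g,\mathsf h)$, has the law $|M|^{-Q/b}\,\mathbf P/\mathbf E|M|^{-Q/b}$.
\end{Prop}

\begin{proof}
\emph{Invariance.} Choose a loop from $\mathsf m_\kappa$, one of its two sides, and a Haar distributed conformal map $\mathbf g$ of $\D^*$ onto that side. Write $\mathbf g=A\circ g$ with $g\in\Sigma_0$. Since $\mathsf m_\kappa$ is M\"obius invariant~\cite{Zh}, the law of $(A,g)$ is the product of Haar measure and some measure $\PP'$. Replacing $\mathbf g$ by $\mathbf g\circ m$ preserves this law, re-roots $g$, and multiplies $A$ on the right. As $\mathrm{PSL}_2(\C)$ is unimodular, $\PP'$ is $\G$-invariant.

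In the co-ordinates $A(w)=a+r\mathrm e^{\mathrm i\vartheta}w/(1-\xi w)$, Haar measure is $r^{-3}\dd^2a\,\dd r\,\dd\vartheta\,\dd^2\xi$. We disintegrate at $\mathbf g^{-1}(\infty)=\infty$, that is at $\xi=0$, and compare with \eqref{eq:shape}. This shows that $\PP'$ is a multiple of $\PP_\kappa$.

Now add a Haar distributed map $f$ onto the other side. Modulo M\"obius maps, the law of the pair is $\PP_\kappa(\dd g)\,\mathrm{Haar}(\dd f)$, and it is symmetric in the two maps. By definition, $\E^-F$ is the integral of $F(f)k(f,g)$ against this law, where $k(f,\cdot)$ is a covariant probability density. Exchanging the two maps gives $\E^-F=\E^+F$.

\emph{Finiteness.} Fix three disjoint closed arcs $I_1,I_2,I_3$ in positive order, and put
\[
\Theta:=|M_-|^{-3}\prod_{i=1}^3M_-(I_i).
\]
The group $\G$ acts simply transitively on positively ordered triples, and $M_-$ has no atoms. So $\int\Theta\,\mathrm{Haar}(\dd f)$ is a finite positive constant, independent of $(g,\mathsf h)$. Weighting by $\Theta$ therefore amounts to choosing $f$ with a Markov kernel. After this, $\phi_+$ and $\phi_-$ have a product law, with densities proportional to $|M|^{-Q/b}$ and $|M|^{1/x-2}\prod M(I_i)$.

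Both densities lie in $L^q(\mathbf P)$ for some $q>1$. For the first this is clear. For the second, note that $\mathbf E\prod M(E_i)^{q_i}<\infty$ for disjoint closed sets $E_i$ and $0\leqslant q_i<1/x$. Indeed, by the Markov property the restrictions of $\phi$ to the $E_i$ are independent up to a continuous Gaussian field. If $1/x\leqslant2$, H\"older's inequality now suffices. If $1/x>2$, bound $|M|^{1/x-2}$ by $C\sum M(I)^{1/x-2}$, summed over finitely many short arcs $I$, and merge each $I$ with the nearest $I_i$. The resulting exponents are $1/x-1$, $1$ and $1$. This proves that $\PP_\kappa$ is finite, and it identifies the law of $\phi_+$.

\emph{Tameness.} The loop has zero area, and its sides are H\"older domains~\cite{RS}. So it is Sobolev removable~\cite{JS}. Let $\Phi$ be the Douady--Earle extension of $\varphi:=f^{-1}\circ g$, and put $G:=f\circ\Phi$ on $\D$. By conformal naturality, $G$ is covariant and does not depend on the choice of $f$.

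Choose $f$ as above. The moment bounds, a union bound over dyadic arcs and H\"older's inequality give an exponent $\eta>0$ and a random variable $L$ with a finite positive moment, with two properties. First, $M_+(I)/|M_+|\geqslant1/L$ for all arcs of length $1/100$. Secondly, $M_-(I)/|M_-|\leqslant L|I|^\eta$ for all arcs. So Lemma~\ref{lem:DE} applies with $\delta=L^{-2/\eta}$, and $K^*$ has a finite positive moment.
\end{proof}

\subsection{Moments of the Riemann map}

For $\alpha\in\C$ put $h:=\alpha(Q-\alpha)$, so that $\alpha=b$ gives $h=1$. By rotation invariance $\E\,g'(z)^h=1$, and
\[
U_h(y):=\E\big[g'(z)^h\,\overline{\log g'(z)}\big],\qquad F_h(y):=\E\big[g'(z)^h\,\overline{g'(z)}\big]
\]
are power series in $y:=|z|^{-2}$. Their coefficients are polynomials in $h$.

Theorem~\ref{thm:weld} expresses $U_h$ through chaos on the circle with a complex weight. We exchange this for chaos on an interval with a positive weight, modelled on the screening integrals of Dotsenko and Fateev~\cite{DF}. For $0\leqslant\alpha<Q/2$ define a probability measure $\sigma_\alpha$ on $(0,1)$ by
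\begin{equation}\label{eq:sigma}
\int f\,\dd\sigma_\alpha:=\frac{\mathbf E\big[M(w)^{N-1}M(wf)\big]}{\mathbf E\,M(w)^N},\qquad w:=\big(u(1-u)\big)^{-2b\alpha},\quad N:=-\frac{2\alpha}b .
\end{equation}
Let $m_n(\alpha)$ be its moments. They decrease to zero, and $m_1=1/2$ by symmetry.

The next identity is the loop equation of a $\beta$-ensemble with $\beta=-2x$ and a negative number $N$ of eigenvalues. It will be proved in Section~\ref{app:loop}.

\begin{Lem}\label{lem:loop}
Let $N<0$. On $S^1$, let $w$ be smooth and positive. On $[0,1]$, let $w$ be $(u(1-u))^{s}$, with $s>-1-x$, times a smooth positive function. Let $\xi$ be a smooth vector field, vanishing at the end points in the second case. Let $k_\xi(u,u')$ be the derivative of $\log|u-u'|$ when both points move along $\xi$. Then
\[
\mathbf E\big[M(w)^{N-1}M(\operatorname{div}(w\xi))\big]=x(N-1)\,\mathbf E\Big[M(w)^{N-2}\iint k_\xi\,(w\,\dd M)^{\otimes2}\Big].
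\]
\end{Lem}

\begin{Prop}\label{prop:moments}
For $0<\alpha<Q/2$ and $0\leqslant y<1$,
\begin{align}
U_h(y)&=\frac{2\alpha}Q\sum_{n\geqslant1}\big(1-2m_n(\alpha)\big)\frac{y^n}n,\label{eq:U}\\
\int_0^y\big(F_h(s)-1\big)\frac{\dd s}{s^2}&=\frac{2\alpha}Q\sum_{n\geqslant1}\big(m_n(\alpha)-m_{n+1}(\alpha)\big)y^n.\label{eq:F}
\end{align}
\end{Prop}

\begin{proof}
Given a weight $w$, a function $u$ and an exponent $N$, define a linear functional on polynomials in variables $P_1,P_2,\dots$ by
\[
\br{P_{k_1}\cdots P_{k_r}}:=\frac{\partial_{s_{k_1}}\cdots\partial_{s_{k_r}}\mathbf E\,M\big(w\,\mathrm e^{\sum s_ku^k}\big)^N\big|_{s=0}}{\mathbf E\,M(w)^N}.
\]
We use two cases. The \emph{interval case} is \eqref{eq:sigma}, where $\br{P_n}=-2\alpha\,m_n/b$. The \emph{circle case} is
\[
u:=z/\zeta\quad(\zeta\in S^1),\qquad w:=(1-1/u)^{-2b\alpha},\qquad N:=-Q/b,
\]
with $|z|\geqslant2$ and $\alpha$ small and complex.

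\medskip\noindent\emph{Step 1: the circle case computes $U_h$.}
Let $\Xi$ be the holomorphic function on $\D^*$ which vanishes at $\infty$ and whose real part is the harmonic extension of $\phi_+$. Given $g$, it is Gaussian with mean $Q\log g'$. Subtracting the Green function of $\Omega^+$ from the covariance of $\mathsf h$, we find that the centred variable $\Xi_0(z)$ satisfies
\[
\E\big[\Xi_0(z)^2\,\big|\,g\big]=-2\log g'(z),\qquad \E\big[|\Xi_0(z)|^2\,\big|\,g\big]=-2\log(1-y).
\]
We compute the mean of $\exp(\alpha\Xi(z)+\alpha'\overline{\Xi(z)})$ in two ways. One is to condition on $g$. The other is to use Proposition~\ref{prop:SLEtame} and Girsanov's theorem. With $h':=\alpha'(Q-\alpha')$, this gives
\[
(1-y)^{-2\alpha\alpha'}\,\E\big[g'(z)^h\,\overline{g'(z)}^{\,h'}\big]=(1-y)^{-4\alpha\alpha'}\,\frac{\mathbf E\,M\big(w\,(1-yu)^{-2b\alpha'}\big)^N}{\mathbf E|M|^N}.
\]
The identity holds for $\alpha'=\bar\alpha$, and hence by analyticity for all small $\alpha,\alpha'$. Differentiating at $\alpha'=0$, we obtain
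\begin{equation}\label{eq:Ucircle}
Q\,U_h(y)=\sum_{n\geqslant1}\big(2\alpha+2b\br{P_n}\big)\frac{y^n}n .
\end{equation}

\medskip\noindent\emph{Step 2: the two cases satisfy the same equations.}
Apply Lemma~\ref{lem:loop} to the weight $w\,\mathrm e^{\sum s_ku^k}$ and the field $(u^{n+1}-u^n)\partial_u$, for $n\geqslant1$. On the circle this uses linearity in the field and analyticity in the weight. After multiplication by $N$, a single integral of $u^j$ becomes $P_j$. A double integral of $u^ju'^k$, with its factor $N-1$, becomes $P_jP_k-P_{j+k}$. Here $P_0$ stands for $N$.

On the circle, $\dd u/u$ is a constant multiple of arc length, and $|u-u'|^2$ is a constant multiple of $(u-u')^2/(uu')$. So in both cases we obtain the equations for a weight $u^{e}(1-u)^{-2b\alpha}\dd u$, where
\[
e=-2b\alpha\quad\text{(interval)},\qquad e=2b\alpha-1+x(N-1)\quad\text{(circle)}.
\]
The parameters $e$ and $N$ enter only through two combinations, and these agree in the two cases:
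\[
e-2xN=2b\alpha,\qquad N(1+x+e-xN)=-2Q\alpha .
\]
Explicitly, put $\partial_k:=\partial/\partial P_k$, $\ell_0:=\sum_kkP_k\partial_k$ and
\[
\ell_n:=(1+x)(n+1)P_n-x\sum_{k=1}^{n-1}P_kP_{n-k}+\sum_{k\geqslant1}kP_{k+n}\partial_k\qquad(n\geqslant1).
\]
Then, for every polynomial $F$,
\begin{equation}\label{eq:loop}
\br{\ell_1F}=\br{(\ell_0-2Q\alpha)F},\qquad \br{\ell_nF}=\br{(\ell_{n-1}+2b\alpha P_{n-1})F}\quad(n\geqslant2).
\end{equation}

\medskip\noindent\emph{Step 3: the solution is unique.}
Give $P_n$ degree $n$. Use the inner product for which multiplication by $P_n$ has the adjoint $(n/x)\partial_n$. The Calogero--Sutherland type operator
\[
\sum_nn\,\ell_n\partial_n=(1+x)\sum_nn(n+1)P_n\partial_n+L^*-L,\qquad L:=x\sum_{j,k}(j+k)P_jP_k\partial_{j+k},
\]
preserves the degree. In each degree $d\geqslant1$ its symmetric part is positive definite, so it is invertible. Hence every homogeneous polynomial of degree $d$ has the form $\sum_n\ell_nF_n$, with $F_n$ of degree $d-n$. Equation \eqref{eq:loop} then expresses its value through values in degree $d-1$.

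Thus \eqref{eq:loop} and $\br1=1$ determine each $\br{P_n}$ as a polynomial in $\alpha$, the same in both cases. Comparing coefficients in \eqref{eq:Ucircle} gives \eqref{eq:U}.

\medskip\noindent\emph{Step 4: from $U_h$ to $F_h$.}
Put
\[
\mathsf B(z_1,z_2):=\frac{g'(z_1)g'(z_2)(z_1-z_2)^2}{(g(z_1)-g(z_2))^2}.
\]
Then $\mathsf B(z,\infty)=g'(z)$ and $\partial_1\partial_2\log\mathsf B=2(1-\mathsf B)/(z_1-z_2)^2$. The function
\[
\E\big[\mathsf B(z_1,z_2)^h\,\overline{\log\mathsf B(1/\bar v_1,1/\bar v_2)}\big]
\]
is holomorphic on $(\D^*)^2\times\D^2$. By stationarity it is invariant under $\G$, hence locally under all M\"obius maps. Take $z_2=\infty$ and translate by $-v_2$. For small $v_2$, this shows that the function equals $U_h\big((v_1-v_2)/(z_1-v_2)\big)$. Applying $\partial_{v_1}\partial_{v_2}$ at $v_2=0$, we get
\[
2\,\frac{F_h(y)-1}{y^2}=\frac{\dd}{\dd y}\big[(1-y)U_h'(y)\big].
\]
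Now \eqref{eq:F} follows from \eqref{eq:U} and $m_1=1/2$.
\end{proof}

\begin{Cor}\label{cor:sums}
Let $H_n:=1+\frac12+\dots+\frac1n$. Then
\begin{itemize}
\item[(i)] $\displaystyle\sum_nn\,\E|a_n|^2=\frac x{1+x}$;
\item[(ii)] $\displaystyle\sum_n\E|a_n|^2=\frac x{2(1+x)^2}$;
\item[(iii)] $\displaystyle\sum_nnH_n\,\E|a_n|^2=1+\frac x{(1+x)^2}-\frac{\pi x\cot\pi x}{1+x}$;
\item[(iv)] $\displaystyle\frac1\pi\,\E\int_{\D^*}|g'|^2\log|g'|\,\dd^2\zeta=\frac x{1-x^2}$, with a principal value at $\infty$.
\end{itemize}
\end{Cor}

\begin{proof}
Write $m_n:=m_n(b)$. Since $F_1(y)=1+\sum n^2\E|a_n|^2y^{n+1}$, formula \eqref{eq:F} gives
\begin{equation}\label{eq:an}
n\,\E|a_n|^2=\frac{2x}{1+x}(m_n-m_{n+1}).
\end{equation}
Summing proves (i).

(ii) By \eqref{eq:U} and \eqref{eq:an}, the $n$-th coefficient of $U_1$ is $\frac2n\sum_{k<n}k\,\E|a_k|^2$. Hence
\[
\int_0^1U_1(y)\,y^{-2}\,\dd y=2\sum_k\E|a_k|^2.
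\]
On the other hand, $U_1$ is the complex conjugate of $\partial_hF_h$ at $h=0$. Divide \eqref{eq:F} by $h$ and let $\alpha\downarrow0$. By dominated convergence $m_n(\alpha)\to m_n(0)$. So the same integral equals $2Q^{-2}m_1(0)=Q^{-2}=x/(1+x)^2$.

(iii) By \eqref{eq:an}, the sum equals
\[
\frac{2x}{1+x}\sum_k\frac{m_k}k=-\frac{2x}{1+x}\int\log(1-u)\,\dd\sigma_b .
\]
Now $-2\int\log(1-u)\,\dd\sigma_b$ is the logarithmic derivative in $s_1$ of the moment in Theorem~\ref{thm:RZ}, at $s_0=s_1=-2x$. With $\psi$ the digamma function, it equals
\[
\psi(2)+\psi(2+x)-\psi(1-x)-\psi(1)=1+\frac1{1+x}+\frac1x-\pi\cot\pi x .
\]

(iv) By \eqref{eq:F}, $\int_0^1(F_h-1)\,y^{-2}\dd y=\alpha/Q$ for real $h$ near $1$. The derivative of the right side at $h=1$ is $1/(Q(Q-2b))=x/(1-x^2)$. Differentiating under the integral gives the left side of (iv), and it remains to justify this step.

The distortion theorem $|\log g'|\leqslant-\log(1-y)$, see~\cite{Po}, gives $|F_h|\leqslant(1-y)^{-|h-1|}F_1$ for complex $h$. By \eqref{eq:an} it therefore suffices that $m_n$ decays like a power of $n$. For small $q,\delta>0$, with $w$ as in \eqref{eq:sigma},
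\[
\sigma_b([1-\eps,1])\leqslant C\,\mathbf E\big[M(w)^{-2-q}M(w1_{[1-\eps,1]})^q\big]\leqslant C\eps^{\delta q}\,\Big(\mathbf E\,M\big(w(1-u)^{-\delta}\big)^{2q}\Big)^{1/2}.
\]
The last mean is finite by Theorem~\ref{thm:RZ}, which gives the required decay.
\end{proof}

\subsection{Conclusion}

By \eqref{eq:schur}, $\E[ZZ^*]$ is a scalar. Its first diagonal entry is $\sum n\,\E|a_n|^2=x/(1+x)$. This is the first assertion of Theorem~\ref{thm:main}, and it gives $\E|\Omega^-|=\pi/(1+x)$.

Applying \eqref{eq:schur} to the powers of $ZZ^*$, we get $\E[-\log(1-ZZ^*)]=D(g)\cdot1$ by monotone convergence. By Proposition~\ref{prop:SLEtame} we have $W^+=W^-$, and Theorem~\ref{thm:volume} applies. Thus
\[
D(g)=\tfrac23\,W^+ .
\]
We split the integral \eqref{eq:W} according to the two sides.

For the interior, differentiate Theorem~\ref{thm:thick} at $s=0$. Since $-\frac1\pi\int_\D\log R_0=1$, the contribution is
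\[
W_{\mathrm{int}}=\frac x{1-x^2}\Big(\frac1{1-x}+\pi\cot\pi x\Big)-1 .
\]

For the exterior, we may replace the cut-off $|w|<\rho$ by $|g^{-1}(w)|<\rho$. Indeed, the areas of the two regions differ by $O(\rho^{-2})$. Their symmetric difference has bounded area, and on it $\log R=2\log\rho+O(\rho^{-2})$. Since $R(g(\zeta))=|g'(\zeta)|(|\zeta|^2-1)$, the contribution is
\[
W_{\mathrm{ext}}=-\frac1\pi\,\E\int_{\D^*}\Big(|g'|^2\log|g'|+(|g'|^2-1)\log(|\zeta|^2-1)\Big)\dd^2\zeta ,
\]
again with a principal value at $\infty$. We have $n^2\int_0^1y^{n-1}\log\frac{1-y}y\,\dd y=1-nH_n$. So Corollary~\ref{cor:sums} gives
\[
W_{\mathrm{ext}}=-\frac x{1-x^2}+1+\frac x{2(1+x)^2}-\frac{\pi x\cot\pi x}{1+x}.
\]
Adding the two contributions, we find
\[
W^+=\frac x{2(1+x)^2}+\frac{x^2}{1-x^2}\Big(\frac1{1-x}+\pi\cot\pi x\Big),
\]
and \eqref{eq:main} follows. \qed

\appendix
\section{}\label{app}

\subsection{Proof of Lemma~\ref{lem:DE}}\label{app:DE}

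Let $\Phi$ be the extension. Precomposing with a M\"obius map, which changes lengths by a factor at most $3$, we may assume $z=0$. Then the image of the uniform probability under $\varphi$ gives mass at most $1/100$ to every arc of length $\delta$.

The conformal barycentre of this measure is $w=\Phi(0)$. If $1-|w|$ were less than a small multiple of $\delta$, the M\"obius map taking $w$ to $0$ would put mass $99/100$ on an arc of length $1$. The resulting measure could not have mean zero. Hence $1-|w|\geqslant c\delta$. After postcomposition we may assume $\Phi(0)=0$, with $\delta$ replaced by $\delta':=c\delta^2$.

Differentiate the equation defining $\Phi$, as in~\cite{DE}. This shows that $\dd\Phi(0)=L_2^{-1}L_1$, where
\[
L_1z=\hat\varphi(1)z+\hat\varphi(-1)\bar z,\qquad L_2w=w-\bar w\int\varphi^2 .
\]
Here integrals are means over $S^1$. Both maps have norm at most $2$, so it suffices to bound their determinants from below. First,
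\[
\det L_2=\frac12\iint|\varphi(\zeta)-\varphi(\eta)|^2\,|\varphi(\zeta)+\varphi(\eta)|^2\geqslant c\,\delta'^4,
\]
since each of the two moduli is at least $c\delta'$ outside a set of measure $1/100$.

Next apply the Cauchy--Binet formula to the families $(1,\zeta,\bar\zeta)$ and $(1,\varphi,\bar\varphi)$. It shows that $\det L_1=|\hat\varphi(1)|^2-|\hat\varphi(-1)|^2$ is a positive constant times the mean product of the signed areas of the triangles $(\zeta_1,\zeta_2,\zeta_3)$ and $(\varphi(\zeta_1),\varphi(\zeta_2),\varphi(\zeta_3))$. The two areas have the same sign. For well separated triples, the second triangle has sides at least $c\delta'$, and hence area at least $c\delta'^3$. So $\det L_1\geqslant c\delta'^3$. \qed

\subsection{Proof of Lemma~\ref{lem:loop}}\label{app:loop}

Let $\psi_\eps$ be the flow of $\xi$, and let $M_\eps$ be the chaos of $b\,\phi\circ\psi_\eps$ with Lebesgue measure as its mean. A change of variables gives $M(w)=M_\eps(w_\eps)$, where
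\[
w_\eps:=\psi_\eps'\cdot w\circ\psi_\eps=w+\eps\operatorname{div}(w\xi)+O(\eps^2)\,w .
\]
The ratio $\operatorname{div}(w\xi)/w$ is bounded. The covariance of $b\,\phi\circ\psi_\eps$ exceeds that of $b\phi$ by a continuous kernel $\Delta_\eps=-2x\eps\,k_\xi+O(\eps^2)$, with a uniform error.

For $0\leqslant\vartheta\leqslant1$, let $M^\vartheta$ be the chaos for the linear interpolation of the two covariances. Kahane's interpolation formula~\cite{Ka} gives
\[
\frac{\dd}{\dd\vartheta}\,\mathbf E\,M^\vartheta(w_\eps)^N=\frac{N(N-1)}2\,\mathbf E\Big[M^\vartheta(w_\eps)^{N-2}\iint\Delta_\eps\,(w_\eps\,\dd M^\vartheta)^{\otimes2}\Big].
\]
One proves this first for mollified fields and for weights cut off near the end points. Every term is bounded by a constant times the $N$-th power of the mass of a fixed arc. Negative moments of this mass are uniformly bounded, so the formula passes to the limit.

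The right side is $O(\eps)$. A second application of the same Gaussian integration by parts produces another factor $\Delta_\eps$, so its derivative in $\vartheta$ is $O(\eps^2)$. Hence
\begin{align*}
0&=\mathbf E\,M_\eps(w_\eps)^N-\mathbf E\,M(w)^N\\
&=\eps N\,\mathbf E\big[M(w)^{N-1}M(\operatorname{div}(w\xi))\big]\\
&\qquad-\eps\,xN(N-1)\,\mathbf E\Big[M(w)^{N-2}\iint k_\xi\,(w\,\dd M)^{\otimes2}\Big]+O(\eps^2).
\end{align*}
Dividing by $\eps N$ and letting $\eps\to0$ proves the lemma. \qed

\end{document}
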